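# Multifidelity Monte Carlo estimation for chaotic dynamics by weighted shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract** Multifidelity and multilevel Monte Carlo methods rely on the correlation of model outputs at a common input. In a chaotic system this correlation is lost as the time horizon grows. We restore the decay of the level variances by pairing a trajectory of one model with a nearby trajectory of the next model, which starts from a different input, and by correcting for the change of input with an exact weight. The construction adds no noise. It applies to smooth deterministic systems with finitely many determining modes and a smooth input density. We bound the variance, bias, and costs in terms of a moment of the shadowing condition number of the exact system alone. If the fourth moment grows subexponentially in time, the system relaxes exponentially, and the squared model errors decay at a higher rate than the costs grow, then equilibrium means are estimated with mean-squared error $\epsilon$ at costs $\epsilon^{-1-o(1)}$. We verify the moment condition for uniformly hyperbolic systems and, for inputs near the attractor and away from its equilibrium, for the classical Lorenz equations.

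**Keywords** multifidelity · multilevel · Monte Carlo · chaotic dynamics · shadowing · Lorenz attractor · uncertainty quantification

## 1 Introduction

The initial state of a chaotic system is naturally described by a random variable, and the quantities of interest are statistics of the trajectory. Examples are ensemble forecasts and equilibrium means. Monte Carlo estimation of such statistics needs many trajectories, each computed with an accurate and therefore expensive model.

Multilevel Monte Carlo [13,10] and multifidelity Monte Carlo (MFMC) [19] shift most of this work to cheap low-fidelity models. Peherstorfer, Gunzburger, and Willcox [18] show that MFMC reaches a mean-squared error (MSE) of order $\epsilon$ at costs of order $\epsilon^{-1}$ if the variance of the difference of consecutive models decays faster than their costs grow. In a chaotic system, however, model errors are amplified exponentially in time. Reaching equilibrium typically takes a time of order $\ln(1/\epsilon)$, by which the models can be nearly uncorrelated.

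Oliver, Simmons, and Moser [17] account for the loss of correlation when allocating the work in MFMC, but they do not remove it. Fang and Giles [11] remove it for ergodic stochastic differential equations, including a stochastic Lorenz system. They join two trajectories by a spring and compensate with a Girsanov weight, which requires noise in the dynamics.

Our contribution is a coupling for deterministic dynamics. Theorem 1 shows that it gives level corrections with the correct mean for every system in our class, hyperbolic or not. In the variance bound, the exponential amplification of errors is replaced by a power of the time horizon and a moment of a condition number. This moment refers to the exact system only, so the low-fidelity models need not be hyperbolic or ergodic.

A fourth moment gives the full rate of variance decay. Theorem 2 shows that, near a singular hyperbolic attractor, all moments of order less than $\lambda_u/\lambda_s$ grow subexponentially. Here $\lambda_u$ and $-\lambda_s$ are the unstable and the weak stable eigenvalue of the equilibrium. For the classical Lorenz equations, this ratio is about $4.44$. To our knowledge, these are the first results that give the Monte Carlo cost exponent for equilibrium means of deterministic chaotic systems with a general hierarchy of fixed order.

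Several ingredients are known. Finite-time shadowing through a right inverse of the linearized equations is classical [9], and minimum-norm shadowing is used for sensitivities in [26]. Shadowing trajectories alone can have the wrong statistics [7]. For infinitesimal perturbations of uniformly hyperbolic systems, the missing contribution is contained in Ruelle's response formula [21] and is computed in [8,16]. Our weight plays this role for finite perturbations. We also use determining modes [12], projections along normal spaces as in sampling on manifolds [27], the balance heuristic [23], and a volume estimate in the manner of Bowen and Ruelle [6]. That a strong cusp can improve the statistical stability of an interval map is shown in [5].

Section 2 describes the setting and the loss of correlation. Section 3 constructs and analyzes the estimator. Section 4 treats hyperbolic attractors and the Lorenz equations, and Section 5 concludes.

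## 2 Problem setup

Section 2.1 states the assumptions, Section 2.2 shows how estimation with common inputs fails, and Section 2.3 defines the condition number.

### 2.1 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ that does not depend on the level $\ell$, the horizon $T$, the threshold $\epsilon$, or the point of evaluation. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

Let $\mathcal X$ be a real Hilbert space. Let $P$ be the orthogonal projection onto a subspace of finite dimension $d$, which we identify with $\mathbb R^d$, and set $P^\perp=I-P$. The exact system is a map $f:\mathcal X\to\mathcal X$, for example the time-one map of a differential equation that has been cut off outside an absorbing set. The models are maps $f_\ell:\mathcal X\to\mathcal X$ for $\ell\in\mathbb N$.

**Assumption 1** *The maps $f,f_\ell$ are $C^3$, their derivatives of orders one to three are bounded uniformly in $x$ and $\ell$, and $\|P^\perp Df(x)\|\le 1/2$ for all $x$.*

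The last condition is void for ordinary differential equations, where we take $P=I$. For a dissipative partial differential equation, it says that all but $d$ modes are damped. The number $d$ does not grow with the level.

**Assumption 2** *There are $s>1$ and $\alpha>0$ such that*
$$\sup_x\|D^j(f_\ell-f)(x)\|\le\delta_\ell:=\tfrac14s^{-\alpha\ell},\qquad j=0,1,2 .$$

The factor $1/4$ can be arranged by discarding the coarsest levels.

**Assumption 3** *The input $Z\in\mathbb R^d$ has a known density $\pi\in C^2(\mathbb R^d)$ with compact support in a bounded open set $\mathcal D$.*

For a horizon $T\in\mathbb N$, we equip $\mathcal X^{T+1}$ with the norm $(\sum_t|x_t|^2)^{1/2}$. Let $\Phi:\mathcal X^{T+1}\to[-1,1]$ have Lipschitz constant at most one. The output is
$$Q(z)=\Phi\big(z,f(z),\dots,f^T(z)\big),$$
and $Q_\ell$ is defined in the same way with $f_\ell$. Up to scaling, this covers final values and time averages of bounded Lipschitz observables.

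**Assumption 4** *There is $\gamma>0$ such that evaluating $f_\ell$ or one of its first or second directional derivatives, together with the projection $P$ and the vector operations, costs $w_\ell\lesssim s^{\gamma\ell}$. Evaluating $\Phi$ on level $\ell$ costs $\lesssim Tw_\ell$.*

Real arithmetic operations, samples of $Z$, and evaluations of $\pi$ have unit costs. We denote the MSE of an estimator $\widehat Q$ by $e(\widehat Q)$ and its costs by $c(\widehat Q)$.

### 2.2 Multifidelity Monte Carlo estimation with common inputs

Let $\sigma_L^2$ be the variance of $Q_L(Z)$ and $\rho_{L,\ell}$ its correlation coefficient with $Q_\ell(Z)$. With $m_1\ge\dots\ge m_L$ samples and optimal coefficients, the MFMC estimator has variance [19]
$$\sigma_L^2\Big(\frac1{m_L}-\sum_{\ell<L}\Big(\frac1{m_{\ell+1}}-\frac1{m_\ell}\Big)\rho_{L,\ell}^2\Big)\ge\frac{\sigma_L^2}{m_L}\Big(1-\max_{\ell<L}\rho_{L,\ell}^2\Big).\tag{1}$$

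Consider $f(u,v)=(2u,v)$ and $f_\ell(u,v)=(2u+\delta_\ell h(v),v)$ with $\mathcal D=(-1/4,1/4)^2$. Here $h$ is smooth and compactly supported, $|h|,|h'|,|h''|\le1$, and $h(v)=v$ for $|v|\le1/4$. For the output $\cos u_T$ we have
$$Q_\ell(u,v)=\cos\big(2^Tu+(2^T-1)\delta_\ell v\big)\qquad\text{on }\mathcal D .$$
The Fourier transform of $\pi$ decays quadratically. For large $T$, this gives $\sigma_L^2=1/2+O(4^{-T})$ and $|\rho_{L,\ell}|\lesssim(2^T\delta_\ell)^{-2}$ for $\ell<L$.

Now choose $L$ in the usual way, with $\delta_L\asymp\epsilon^{1/2}$. If $T\ge\frac12\log_2(1/\epsilon)+C$, then (1) forces $m_L\gtrsim\epsilon^{-1}$. With $w_L\asymp s^{\gamma L}$, the costs are $\gtrsim\epsilon^{-1-\gamma/(2\alpha)}$, as for basic Monte Carlo estimation.

### 2.3 Paths and their condition number

Set $N=d(T+1)$. For a *path* $y=(y_0,\dots,y_T)\in\mathbb R^N$, define $X_0(y)=y_0$ and, for $t=1,\dots,T$,
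$$X_t(y)=y_t+P^\perp f(X_{t-1}(y)),\qquad F(y)_t=y_t-Pf(X_{t-1}(y)).\tag{2}$$
Thus $X(y)$ is a simulation in which the first $d$ modes are prescribed. It is a trajectory of $f$ if and only if the residual $F(y)\in\mathbb R^{N-d}$ vanishes. Set $\Psi(y)=\Phi(X(y))$, and define $F_\ell$ and $\Psi_\ell$ in the same way with $f_\ell$.

We call a $C^2$ map $G:\mathbb R^N\to\mathbb R^{N-d}$ *causal* if $G(y)_t-y_t$ depends only on $y_0,\dots,y_{t-1}$. Then $y\mapsto(y_0,G(y))$ is a diffeomorphism of $\mathbb R^N$ with Jacobian determinant one. Let $\tau_G(z)$ be the zero of $G$ with $y_0=z$. The maps $F,F_\ell$ are causal, $Q=\Psi\circ\tau_F$, and $Q_\ell=\Psi_\ell\circ\tau_{F_\ell}$.

The matrix $A=DG(y)$ has full row rank. With $A^+=A^\top(AA^\top)^{-1}$, define
$$\kappa_G(y)=\max\{1,\|A^+\|\}.$$
For a fixed exponent $q>0$, set
$$K_T=\frac1{|\mathcal D|}\int_{\mathcal D}\kappa_F(\tau_F(z))^q\,dz .\tag{3}$$

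Along a trajectory $x_t=f^t(z)$, differentiating (2) shows that the solutions of $DF\,v=r$ are exactly the sequences $v_t=Pu_t$ with
$$u_t=Df(x_{t-1})u_{t-1}+r_t,\qquad u_0\in\mathbb R^d .\tag{4}$$
The initial value $u_0$ is free. This is why $\kappa_F$ can be moderate although the initial value problem is exponentially unstable.

## 3 Multifidelity estimation by weighted shadowing

We first state the main result. Section 3.1 proves three lemmata, and Section 3.2 defines the estimator and proves the theorem. Corollary 1 then treats equilibrium means.

**Theorem 1** *Let Assumptions 1–4 hold, let $0<q\le4$, and set $\beta=\alpha q/2$ and $Q_0=0$.*

*(i) The corrections $\Delta_\ell$ defined in (13) below satisfy $|\Delta_\ell|\le2$ and*
$$\mathbb E[\Delta_\ell(Z)]=\mathbb E[Q_\ell(Z)-Q_{\ell-1}(Z)],\qquad \mathbb E[\Delta_\ell(Z)^2]\lesssim T^3K_T\,s^{-\beta\ell}.$$

*(ii) The bias satisfies*
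$$|\mathbb E[Q(Z)-Q_\ell(Z)]|\lesssim\big(T^3K_T\,s^{-\beta\ell}\big)^{\min\{1,2/q\}}.$$

*(iii) If $\beta>\gamma$ and $\epsilon<\mathrm e^{-1}$, then the estimator (15) of $\mathbb E[Q(Z)]$ has $e(\widehat Q)\lesssim\epsilon$ and*
$$c(\widehat Q)\lesssim T^6K_T\,\epsilon^{-1}\ln(TK_T/\epsilon)^2 .$$

The costs include the pairing of trajectories and the rounding of the numbers of samples. The estimator uses the constants in the assumptions and $K_T$, which may be replaced by any upper bound. It does not use stable or unstable subspaces. We have not optimized the powers of $T$.

Some quantity like $K_T$ must enter the bounds. Suppose that $f$ maps all of $\mathcal D\subset\mathbb R$ to an unstable fixed point. Then the outputs of $f+\delta$ and $f-\delta$ can differ by order one after a time of order $\ln(1/\delta)$, for every input.

### 3.1 Preliminary lemmata

Let $\mathcal M_\eta$ be the set of causal maps $G$ with $\sup_y\|D^j(G-F)(y)\|\le\eta$ for $j=0,1,2$.

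**Lemma 1** *The derivatives of $F,F_\ell$ of orders one to three, and the Lipschitz constants of $\Psi,\Psi_\ell$, are $\lesssim1$. There is a constant $C_0$ such that, with $\eta_\ell=C_0\sqrt T\delta_\ell$, we have $F_\ell\in\mathcal M_{\eta_\ell}$ and $|\Psi_\ell-\Psi|\le\eta_\ell$.*

*Proof* Write the recursion in (2) as $X=y+g(X)$, where $g(X)_0=0$ and $g(X)_t=P^\perp f(X_{t-1})$. Similarly, write $X^\ell=y+g_\ell(X^\ell)$. The norm on $\mathcal X^{T+1}$ dominates the maximum norm, so the first three derivatives of $g,g_\ell$ are $\lesssim1$. Moreover, $\|Dg\|,\|Dg_\ell\|\le3/4$. The identities
$$DX=(I-Dg(X))^{-1}\big|_{\mathbb R^N},\qquad D^2X=(I-Dg(X))^{-1}D^2g(X)[DX,DX]$$
and one further differentiation bound the first three derivatives of $X$. The same holds for $X^\ell$.

By contraction, $|X^\ell-X|\le4\sqrt T\delta_\ell$. Hence $\|D^jg_\ell(X^\ell)-D^jg(X)\|\lesssim\sqrt T\delta_\ell$ for $j=1,2$, and the identities give the same bound for $D^j(X^\ell-X)$. The claims follow from (2) and the chain rule. ∎

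Fix a function $\omega\in C_c^2(\mathcal D)$ with $0\le\omega\le1$ and $\omega=1$ on the support of $\pi$. For $G\in\mathcal M_\eta$ and a constant $c_0>0$, set
$$b_G(y)=N\eta\,\kappa_G(y)^2/c_0 .$$
For an input $z$, we abbreviate $b_G(z)=b_G(\tau_G(z))$. The next lemma fixes $c_0$. We also require that $4c_0$ is less than the distance between the support of $\omega$ and the complement of $\mathcal D$.

**Lemma 2** *If $c_0$ is small enough, independently of $T$ and $\eta$, then the following holds for all $G,\tilde G\in\mathcal M_\eta$.*

*(a) There is an injective $C^1$ map $\Theta:\{b_G<1\}\to\mathbb R^N$ with $\tilde G\circ\Theta=G$, whose image contains $\{b_{\tilde G}<1/4\}$. With $J=\det D\Theta$, it satisfies*
$$|\Theta(y)-y|\le4\eta\kappa_G(y),\quad \tfrac12\le J\le2,\quad|J-1|\lesssim b_G,\quad\tfrac14b_G\le b_{\tilde G}\circ\Theta\le4b_G .\tag{5}$$

*(b) The map of inputs $\theta(z)=\Theta(\tau_G(z))_0$ is injective and $C^1$ on $\{z:b_G(z)<1\}$, and its image contains $\{z:b_{\tilde G}(z)<1/4\}$. It satisfies $\tau_{\tilde G}\circ\theta=\Theta\circ\tau_G$ and $\det D\theta=J\circ\tau_G$.*

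*Proof* The constants in (6)–(10) do not depend on $c_0$. We may assume $\eta\le1$, because otherwise the sets are empty. Let $C_1\ge1$ bound the second derivatives of all maps in $\mathcal M_\eta$. The smallest singular value is a 1-Lipschitz function of the matrix, so for $G_1,G_2\in\mathcal M_\eta$,
$$|\kappa_{G_1}(y)^{-1}-\kappa_{G_2}(y')^{-1}|\le2\eta+C_1|y-y'|.$$
For small $c_0$, it follows that
$$\tfrac12\le\frac{\kappa_{G_2}(y')}{\kappa_{G_1}(y)}\le2\qquad\text{if }b_{G_1}(y)<4\text{ and }|y-y'|\le8\eta\kappa_{G_1}(y).\tag{6}$$

We construct $\Theta$ on the larger set $\{b_G<4\}$. Write $A=DG(y)$ and $\kappa=\kappa_G(y)$. On the range of $A^\top$, consider the map
$$v\mapsto v-A^+\big(\tilde G(y+v)-G(y)\big).\tag{7}$$
Its derivative is $A^+(A-D\tilde G(y+v))$. For $|v|\le1/(4C_1\kappa)$, this has norm at most $\kappa(2\eta+C_1|v|)\le1/2$. The value of (7) at zero has norm at most $2\eta\kappa$. For small $c_0$, there is therefore a unique fixed point $v$ in this ball, and $|v|\le4\eta\kappa<1/(8C_1\kappa)$. Set $\Theta(y)=y+v$. Then $\tilde G(\Theta(y))=G(y)$.

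Write $v=A^\top\lambda$, so that $|\lambda|\le4\eta\kappa^2$. Define
$$\tilde A=D\tilde G(y+v),\qquad E=\tilde A-A,\qquad H=\sum_i\lambda_iD^2G_i(y).$$
Then
$$\|E\|\lesssim\eta\kappa,\qquad\|H\|\lesssim\eta\kappa^2,\qquad\kappa\|E\|\le\tfrac12 .\tag{8}$$
The matrix $\tilde AA^\top=(I+EA^+)AA^\top$ is invertible. The implicit function theorem and the uniqueness of $v$ show that $\lambda$ and $\Theta$ are $C^1$.

Differentiation gives $D\Theta=I+H+A^\top D\lambda$ and $\tilde A\,D\Theta=A$. Eliminating $D\lambda$, we obtain
$$D\Theta=I+(I-R\tilde A)H-RE,\qquad R=A^\top(\tilde AA^\top)^{-1}=(I+A^+E)^{-1}A^+ .\tag{9}$$
By (8), we have $R\tilde A=A^+A+O(\eta\kappa^2)$ and $RE=A^+E+O(\eta^2\kappa^4)$. Therefore
$$D\Theta-I=(I-A^+A)H-A^+E+O(\eta^2\kappa^4)=O(\eta\kappa^2).\tag{10}$$
For small $c_0$, this gives $\|D\Theta-I\|\le1/2$ and the bounds on $J$. The last bound in (5) follows from (6).

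Suppose that $\Theta(y)=\Theta(y')$ with $b_G(y')\le b_G(y)<1$. Then $y'$ lies in the ball of radius $8\eta\kappa_G(y)$ about $y$. By (6), this ball is contained in $\{b_G<4\}$. Since $\|D\Theta-I\|\le1/2$ there, we have $y=y'$.

Next let $b_{\tilde G}(\tilde y)<1/4$. By (6), the closed ball of radius $8\eta\kappa_{\tilde G}(\tilde y)$ about $\tilde y$ lies in $\{b_G<1\}$, and
$$y\mapsto\tilde y-(\Theta(y)-y)\tag{11}$$
is a contraction of this ball into itself with factor $1/2$. Its fixed point is a preimage of $\tilde y$. This proves (a).

For (b), use the coordinates $(y_0,G(y))$ in the domain of $\Theta$ and $(y_0,\tilde G(y))$ in its range. Both changes of coordinates have determinant one. In these coordinates, $\Theta$ has the form $(z,r)\mapsto(\theta(z,r),r)$, so $J=\det D_z\theta$. Setting $r=0$ gives (b). ∎

The matrix $D\theta$ may be very badly conditioned. Only its determinant will be used.

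The next lemma transfers the bound on the condition number from the exact system to the models. The difficulty is that a model can have trajectories that shadow no exact trajectory. The bounds (5) control their mass only to first order in $\eta$. We obtain second order by considering the opposite perturbation as well.

**Lemma 3** *Let $G\in\mathcal M_\eta$ and $O=\{z:b_F(z)<1\}$. Let $\theta_+$ be the map of Lemma 2 from $F$ to $G$. Then*
$$\int_{\mathbb R^d\setminus\theta_+(O)}\omega\,dz+\int\omega\min\{1,b_G\}^2\,dz\lesssim\int_{\mathcal D}\min\{1,b_F\}^2\,dz .$$

*Proof* Set $W=G-F$. Both maps $F\pm W$ belong to $\mathcal M_\eta$. We mark the quantities of Lemma 2 for the pairs $(F,F\pm W)$ with a subscript $\pm$. Let $z\in O$, $y=\tau_F(z)$, and $\kappa=\kappa_F(y)$.

Expanding the equation $(F\pm W)(y+v_\pm)=F(y)$ gives $Av_\pm=\mp W(y)+O(\eta^2\kappa^2)$. Since $v_\pm=A^+Av_\pm$ and $\lambda_\pm=(AA^\top)^{-1}Av_\pm$, we obtain
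$$v_++v_-=O(\eta^2\kappa^3),\qquad H_++H_-=O(\eta^2\kappa^4).$$
Furthermore, $E_\pm=D^2F(y)v_\pm\pm DW(y)+O(\eta^2\kappa^2)$, so $E_++E_-=O(\eta^2\kappa^3)$. Now (10) yields
$$D\Theta_++D\Theta_--2I=O(\eta^2\kappa^4).$$

An $N\times N$ matrix $B$ with $N\|B\|\lesssim1$ satisfies $\det(I+B)=1+\operatorname{tr}B+O(N^2\|B\|^2)$. Hence $J_++J_--2=O(b_F^2)$. Together with a second-order expansion of $\omega$, this shows that
$$\big|\omega(\theta_+(z))J_++\omega(\theta_-(z))J_--2\omega(z)\big|\lesssim b_F(z)^2 .\tag{12}$$
The left side vanishes outside $\mathcal D$, because $|\theta_\pm(z)-z|\le4c_0$.

Let $I_\pm\ge0$ be the integral of $\omega$ over the complement of $\theta_\pm(O)$. A change of variables and (12) give
$$I_++I_-=2\int\omega-\int_O\big((\omega\circ\theta_+)J_++(\omega\circ\theta_-)J_-\big)\le2\int_{\mathcal D\setminus O}\omega+C\int_{\mathcal D\cap O}b_F^2 .$$
Since $I_-\ge0$, this bounds the first integral in the lemma. By (5), the second is at most $I_++32\int_{\mathcal D\cap O}b_F^2$. ∎

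### 3.2 Proof of main theorem

We first define the corrections. Set $\Delta_1=Q_1$. For $\ell\ge2$, apply Lemma 2 with $G=F_{\ell-1}$, $\tilde G=F_\ell$, and $\eta=\eta_{\ell-1}$. To a pair $(z,\tilde z)$ with $\tilde z=\theta(z)$ we assign the weights $a=\pi(z)$ and $\tilde a=\pi(\tilde z)\det D\theta(z)$, and the numbers
$$\chi=(1-4b_G(z))_+\,(1-4b_{\tilde G}(\tilde z))_+,\qquad\Gamma=\frac{\tilde a\,Q_\ell(\tilde z)-a\,Q_{\ell-1}(z)}{\tilde a+a}.$$
We set $\Gamma=0$ if $a=\tilde a=0$. Define
$$\Delta^-(z)=\chi\Gamma-(1-\chi)Q_{\ell-1}(z),\qquad\Delta^+(\tilde z)=\chi\Gamma+(1-\chi)Q_\ell(\tilde z),$$
and
$$\Delta_\ell(Z)=\Delta^-(Z)+\Delta^+(Z).\tag{13}$$

The sample $Z$ is thus used twice, once as the first member of a pair and once as the second member of another pair. We put $\chi=0$ in $\Delta^-(z)$ if $b_G(z)\ge1/4$, and in $\Delta^+(\tilde z)$ if $b_{\tilde G}(\tilde z)\ge1/4$. No partner is needed in these cases. In all other cases, the partner exists by Lemma 2.

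*Proof (of Theorem 1)* Set $M=T^3K_T$. For $\eta\asymp\eta_\ell$ we have $N\eta\asymp T^{3/2}s^{-\alpha\ell}$, and therefore
$$\int_{\mathcal D}\min\{1,b_F\}^2\,dz\le\int_{\mathcal D}b_F^{q/2}\,dz\lesssim Ms^{-\beta\ell}.\tag{14}$$

*Part (i).* The case $\ell=1$ is immediate, so let $\ell\ge2$. We have $|\Gamma|\le1$ and hence $|\Delta^\pm|\le1$. After the substitution $\tilde z=\theta(z)$, the two terms $\chi\Gamma$ contribute
$$\int\chi\Gamma\,(a+\tilde a)\,dz=\int\chi\,Q_\ell(\tilde z)\pi(\tilde z)\,d\tilde z-\int\chi\,Q_{\ell-1}(z)\pi(z)\,dz$$
to the mean of (13). Adding the terms with $1-\chi$ gives $\mathbb E[Q_\ell(Z)-Q_{\ell-1}(Z)]$.

Consider a pair and write $b=b_G(z)\asymp b_{\tilde G}(\tilde z)$. Its two paths are within $4\eta\kappa_G\lesssim b$ of each other. Lemma 1 therefore gives $|Q_\ell(\tilde z)-Q_{\ell-1}(z)|\lesssim b$. We also have $1-\chi\lesssim b$.

Since $\pi\ge0$, we have $|\nabla\pi|^2\le2\pi\sup\|D^2\pi\|$, so $\sqrt\pi$ is Lipschitz. With (5), this yields
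$$\frac{(\tilde a-a)^2}{\tilde a+a}\le2\big(\sqrt{\tilde a}-\sqrt a\big)^2\lesssim b^2 .$$
Because $|\Gamma|\le|Q_\ell(\tilde z)-Q_{\ell-1}(z)|+|\tilde a-a|/(\tilde a+a)$, it follows that $(a+\tilde a)\Gamma^2\lesssim b^2$. Since $\pi(\tilde z)\le2\tilde a$, we obtain for all inputs, with or without a partner,
$$\pi\,(\Delta^-)^2\lesssim\omega\min\{1,b_G\}^2,\qquad\pi\,(\Delta^+)^2\lesssim\omega\min\{1,b_{\tilde G}\}^2 .$$
Lemma 3 and (14) complete the proof of (i).

*Part (ii).* Apply Lemma 3 with $G=F_\ell$ and $\eta=\eta_\ell$. Since $\pi\lesssim\omega$,
$$\mathbb E[Q_\ell(Z)]=\int_O\pi(\theta_+(z))\,Q_\ell(\theta_+(z))\,J_+\,dz+O(I_+).$$
By Lemma 1 and (5), the integrand differs from $\pi(z)Q(z)$ by $O(b_F(z))$. Both vanish outside $\mathcal D$. Hence the bias is $\lesssim\int_{\mathcal D}\min\{1,b_F\}\,dz$. For $q\le2$, we use $\min\{1,b_F\}\le b_F^{q/2}$. For $q>2$, we use Hölder's inequality. In both cases, (14) gives (ii).

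*Part (iii).* Choose the smallest $L\ge1$ with $s^{\beta L}\ge M\epsilon^{-\max\{1/2,q/4\}}$. Then the bias in (ii) is $\lesssim\epsilon^{1/2}$, and $s^{\beta L}\lesssim M\epsilon^{-1}$.

We next describe how a correction is computed. The path that starts at $Z$ is obtained by forward simulation. For $\Delta^-$, its partner is approximated by $k$ iterations of (7), starting at zero. For $\Delta^+$, we take $k$ iterations of (11), starting at $\tilde y$, each with $k$ inner iterations of (7). The inner iterates have norm at most $4\eta\kappa_G$, so the outer iterates stay in the ball used in Lemma 2. In both cases, the error in the path is $\lesssim2^{-k}$.

The output of the partner is evaluated as $\Psi_\ell$ or $\Psi_{\ell-1}$ of this path. It is not recomputed from the initial state, so the error is not amplified by the dynamics. The determinant is evaluated with (9) and clipped to $[1/2,2]$. Whether a partner is needed is decided by one Cholesky test, and the smallest singular values in $\chi$ are found by $k$ bisection steps with such tests.

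Denote the result by $\widehat\Delta_\ell$, so that $|\widehat\Delta_\ell|\le2$. On pairs we have $\kappa\lesssim\eta^{-1/2}\lesssim s^{\alpha L/2}$. By Lemma 1, the formulas for $\lambda$, $J$, $\chi$, and the outputs have Lipschitz constants bounded by a fixed power of $Ts^L$. The denominator of $\Gamma$ is at least $\pi(Z)/2$. Since $\mathbb E[1/\pi(Z)]\le|\mathcal D|$, we obtain
$$\mathbb E\big|\widehat\Delta_\ell(Z)-\Delta_\ell(Z)\big|\lesssim(Ts^L)^C2^{-k}.$$
A choice $k\asymp\ln(TK_T/\epsilon)$ makes this at most $\epsilon/L$. The additional bias is then at most $\epsilon$. Because $\epsilon\lesssim Ms^{-\beta L}$, the second-moment bound in (i) also holds for $\widehat\Delta_\ell$.

On level $\ell$, a residual costs $\lesssim Ts^{\gamma\ell}$, its Jacobian costs $\lesssim T^2s^{\gamma\ell}$, and the matrix $H$ costs $\lesssim T^3s^{\gamma\ell}$. A matrix factorization costs $\lesssim T^3$. One sample of $\widehat\Delta_\ell$ therefore costs $\lesssim k^2T^3s^{\gamma\ell}$.

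With independent samples $Z_{\ell,i}$ of $Z$, define
$$\widehat Q=\sum_{\ell=1}^L\frac1{m_\ell}\sum_{i=1}^{m_\ell}\widehat\Delta_\ell(Z_{\ell,i}).\tag{15}$$
Following [13,10], we choose
$$m_\ell=\big\lceil\epsilon^{-1}M\Sigma\,s^{-(\beta+\gamma)\ell/2}\big\rceil,\qquad\Sigma=\sum_{\ell=1}^Ls^{(\gamma-\beta)\ell/2}.$$
The variance is $\lesssim\sum_\ell Ms^{-\beta\ell}/m_\ell\le\epsilon$, so $e(\widehat Q)\lesssim\epsilon$. Since $s^{\gamma L}\le\Sigma^2s^{\beta L}$, the costs satisfy
$$c(\widehat Q)\lesssim k^2T^3\big(\epsilon^{-1}M\Sigma^2+s^{\gamma L}\big)\lesssim k^2T^3M\Sigma^2\epsilon^{-1}.\tag{16}$$
If $\beta>\gamma$, then $\Sigma\lesssim1$, which proves (iii). ∎

Further random inputs that are independent of $Z$, such as coefficients, can be included by conditioning on them. The assumptions must then hold uniformly in these inputs, and $K_T$ is replaced by its mean.

We now turn to equilibrium means. Let $\psi:\mathcal X\to\mathbb R$ be bounded and Lipschitz, and take $\Phi$ to be a multiple of $\psi(x_T)$.

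**Assumption 5** *There are $\bar\psi\in\mathbb R$ and $c>0$ with $|\mathbb E[\psi(f^T(Z))]-\bar\psi|\lesssim\mathrm e^{-cT}$.*

This assumption also concerns the exact system only.

**Corollary 1** *Let Assumptions 1–5 hold, let $0<q\le4$ and $\beta=\alpha q/2$, and suppose that $K_T\le C_\nu\mathrm e^{\nu T}$ for every $\nu>0$. For every $\nu>0$ and $\epsilon<\mathrm e^{-1}$, the mean $\bar\psi$ can be estimated with MSE $\lesssim\epsilon$ at costs*
$$c(\widehat Q)\lesssim\begin{cases}\epsilon^{-1-\nu},&\beta\ge\gamma,\\ \epsilon^{-1-\frac{\gamma-\beta}{\alpha\min\{q,2\}}-\nu},&\beta<\gamma,\end{cases}$$
*with constants that depend on $\nu$. If $\beta>\gamma$ and $K_T\lesssim T^p$, then $c(\widehat Q)\lesssim\epsilon^{-1}|\ln\epsilon|^{8+p}$.*

*Proof* Take $T=\lceil\ln(1/\epsilon)/(2c)\rceil$, so that the relaxation error is $\lesssim\epsilon^{1/2}$. The bound (16) holds for all $\beta$ and $\gamma$. The factors $k,T,M,L$ grow more slowly than every power of $1/\epsilon$. We have $\Sigma^2\le L^2s^{(\gamma-\beta)_+L}$ and $s^L\lesssim M^{1/\beta}\epsilon^{-1/(\alpha\min\{q,2\})}$, which gives the first claim. The second follows from Theorem 1(iii). ∎

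## 4 Hyperbolic attractors and the Lorenz equations

This section bounds $K_T$. Section 4.1 treats uniformly hyperbolic systems, Section 4.2 attractors that contain an equilibrium, and Section 4.3 the Lorenz equations.

### 4.1 Uniformly hyperbolic systems

We say that $f$ has a *uniform dichotomy* on $\mathcal D$ if, along each trajectory starting in $\mathcal D$, there are splittings $\mathcal X=E_t^-\oplus E_t^+$ with the following properties:

- The derivative $Df(x_t)$ maps $E^-_t$ into $E^-_{t+1}$, and it maps $E_t^+$ bijectively onto $E_{t+1}^+$.
- The projections, the forward products on $E^-$, and the backward products on $E^+$ are bounded by a common constant.
- The initial space $E_0^+$ is contained in $\mathbb R^d$.

With $P=I$, this holds near hyperbolic attractors of diffeomorphisms and of flows, where the flow direction is included in $E^-$. It also holds for the example in Section 2.2. Assumption 5 is classical for mixing hyperbolic attractors of diffeomorphisms; see, e.g., [24].

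**Corollary 2** *Let Assumptions 1–5 hold, let $f$ have a uniform dichotomy on $\mathcal D$, and let $2\alpha>\gamma$. For $\epsilon<\mathrm e^{-1}$, the mean $\bar\psi$ can be estimated with MSE $\lesssim\epsilon$ at costs $\lesssim\epsilon^{-1}|\ln\epsilon|^{12}$.*

*Proof* Solve the $E^-$ component of (4) forward, starting from zero at time $0$. Solve the $E^+$ component backward, starting from zero at time $T$. Then $u_0\in\mathbb R^d$ and $|u_t|\lesssim\sum_i|r_i|$. Hence $\kappa_F\lesssim T$, and Corollary 1 applies with $q=p=4$. ∎

### 4.2 Singular hyperbolic attractors

Let $\mathcal X=\mathbb R^3$ and $P=I$. Let $V$ be a compactly supported $C^3$ vector field with flow $\varphi_t$, and set $f=\varphi_1$. A compact attracting set $\Lambda$ is *singular hyperbolic* if its equilibria are hyperbolic and it carries a continuous invariant splitting $E^s\oplus E^{cu}$ into lines and planes with three properties. The lines $E^s$ are contracted at a uniform exponential rate, the splitting is dominated, and area in $E^{cu}$ is expanded at a uniform exponential rate.

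**Theorem 2** *Let $\Lambda$ be a singular hyperbolic attracting set whose only equilibrium is the origin. Let $DV(0)$ have eigenvalues $-\lambda_{ss}<-\lambda_s<0<\lambda_u$. For every $r_0>0$ there is $r_1>0$ with the following property. If*
$$\mathcal D\subset\{x:|x|>r_0,\ \operatorname{dist}(x,\Lambda)<r_1\}\tag{17}$$
*and $0<q<\lambda_u/\lambda_s$, then $K_T\le C_\nu\mathrm e^{\nu T}$ for every $\nu>0$.*

We use two standard consequences of the definition; see [3, Section 3]. They hold on a small compact forward-invariant neighborhood $\mathcal U$ of $\Lambda$. First, $E^s$ extends to a continuous, invariant, uniformly contracted line field on $\mathcal U$. Second, there is a continuous field of closed cones $\mathcal C_x$, transverse to $E^s$ and containing $E^{cu}$ in their interior over $\Lambda$, that is strictly invariant under $D\varphi_t$ for all $t\ge T_0$. We take $T_0\ge1$.

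Define
$$j_t(x)=|\det D\varphi_t(x)|\,/\,\|D\varphi_t|_{E_x^s}\| .$$
Then $j_t(x)=\exp\int_0^t\vartheta(\varphi_{t'}x)\,dt'$, where $\vartheta$ is continuous and $\vartheta(0)=\lambda_u-\lambda_s$. The images of a plane in $\mathcal C_x$ remain uniformly transverse to $E^s$, so their area expansion is comparable with $j_t$. After shrinking $\mathcal U$, we have $j_t\gtrsim\mathrm e^{ct}$ for some $c>0$, and $|V(x)|\asymp|x|$ on $\mathcal U$.

On $\Lambda$, the vector $V$ lies in $E^{cu}$, since a nonzero component in $E^s$ would become unbounded in backward time. We can therefore choose $r_1$ such that $\overline{\mathcal D}$ lies in the interior of $\mathcal U$ and each $z\in\mathcal D$ has a plane $E_0\subset\mathcal C_z$ containing $V(z)$. Set $E_t=D\varphi_t(z)E_0$.

We use linear coordinates $(u^u,u^s,u^{ss})$ that diagonalize $DV(0)$. This changes $\kappa_F$ by a bounded factor. Near the origin, vectors in the cones and in the planes $E_t$ satisfy
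$$|u^{ss}|\le C_*|(u^u,u^s)|\tag{18}$$
with a fixed constant $C_*$.

Let $\nu>0$ be small; constants may now depend on $\nu$. In a small ball about the origin, tangent vectors and differences of orbits solve linear equations whose matrix is close to $DV(0)$. We can thus choose a closed ball $B\subset\mathcal U$ about the origin, disjoint from $\mathcal D$, in which the following holds:

(B1) We have $\vartheta\ge\lambda_u-\lambda_s-\nu$, and $|x|$ grows along orbits at rate at most $\lambda_u+\nu$.

(B2) For a tangent vector that satisfies (18), $|(u^u,u^s)|$ decays at rate at most $\lambda_s+\nu$.

(B3) For the difference of two orbits, the condition $|(u^s,u^{ss})|\le C_*|u^u|$ persists, and under it $|u^u|$ grows at rate at least $\lambda_u-\nu$.

Let $S(z)\in[0,\infty]$ be the length of the longest stay of the orbit of $z$ in $B$ that begins during $[0,T]$. The next two lemmata bound $\kappa_F$ in terms of $S$ and bound the distribution of $S$.

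**Lemma 4** *For $z\in\mathcal D$, we have $\kappa_F(\tau_F(z))\lesssim T^{3/2}\mathrm e^{(\lambda_s+2\nu)S(z)}$.*

*Proof* It suffices to solve (4), for $\max_t|r_t|\le1$, with $\max_t|u_t|\lesssim T\mathrm e^{(\lambda_s+2\nu)S}$. Split (4) along $E^s\oplus E_t$. The component in $E^s$, solved forward, is bounded.

In $E_t$, write the solution as $\xi_tV(x_t)+\zeta_tn_t$, where $n_t\in E_t$ is a unit vector orthogonal to $V(x_t)$. Since $Df(x_{t-1})V(x_{t-1})=V(x_t)$, the equations take the form
$$\zeta_t=\mu_t\zeta_{t-1}+O(1),\qquad\xi_t=\xi_{t-1}+O\big((1+|\zeta_{t-1}|)/|x_t|\big).$$
Comparing areas gives $|\mu_{t+1}\cdots\mu_{t+i}|\asymp j_i(x_t)|x_t|/|x_{t+i}|$. We choose $\zeta_T=0$ and obtain
$$|\zeta_t|\lesssim\sum_{i\ge1}\frac{|x_{t+i}|}{|x_t|\,j_i(x_t)}.$$

This sum is bounded if $x_t\notin B$. Otherwise let $r_B$ be the radius of $B$, and set $\sigma=\ln(r_B/|x_t|)/(\lambda_u+\nu)$. By (B1), the orbit remains in $B$ for a further time $\sigma$. The terms with $i\le\sigma$ are $\lesssim\mathrm e^{(\lambda_s+2\nu)i}$. Those with $i>\sigma$ are
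$$\lesssim|x_t|^{-1}\mathrm e^{-(\lambda_u-\lambda_s-\nu)\sigma}\mathrm e^{-c(i-\sigma)}\lesssim\mathrm e^{(\lambda_s+2\nu)\sigma}\mathrm e^{-c(i-\sigma)}.$$
Thus $|\zeta_t|\lesssim|x_t|^{-(\lambda_s+2\nu)/(\lambda_u+\nu)}$. With $\xi_0=0$ and $r_*=\min_{0\le t\le T}|x_t|$, it follows that
$$\max_t|u_t|\lesssim T\,r_*^{-(\lambda_u+\lambda_s+3\nu)/(\lambda_u+\nu)}.\tag{19}$$

The claim follows if $r_*\ge r_B$, so assume $r_*<r_B$. The orbit starts outside $B$. By (B2), applied to the tangent vector $V$, it has spent a time of at least $\ln(1/r_*)/(\lambda_s+\nu)-C$ in $B$ when it reaches the distance $r_*$. Adding the subsequent time given by (B1), we obtain
$$S\ge\frac{\lambda_u+\lambda_s+2\nu}{(\lambda_s+\nu)(\lambda_u+\nu)}\ln\frac1{r_*}-C .$$
Inserting this into (19) proves the lemma, because
$$(\lambda_s+\nu)\,\frac{\lambda_u+\lambda_s+3\nu}{\lambda_u+\lambda_s+2\nu}\le\lambda_s+2\nu .\qquad∎$$

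**Lemma 5** *For $\sigma\ge0$, we have $|\{z\in\mathcal D:S(z)>\sigma\}|\lesssim T\mathrm e^{2\nu T}\mathrm e^{-(\lambda_u-\nu)\sigma}$.*

*Proof* Set $g=\varphi_{T_0}$. Let $Y_n$ be the set of $z\in\mathcal D$ whose orbit lies in $B$ during $[nT_0,nT_0+\sigma]$. The set $\{S>\sigma+T_0\}$ is covered by the sets $Y_n$ with $n\le T+1$. It is therefore enough to show that
$$|Y_n|\lesssim\mathrm e^{2\nu n}\mathrm e^{-(\lambda_u-\nu)\sigma}.\tag{20}$$

By strict invariance of the cones and compactness, there is $\varrho>0$ with two properties. If $x,x'\in\mathcal U$ and $|x-x'|\le2\varrho$, then $|\ln j_{T_0}(x)-\ln j_{T_0}(x')|\le\nu$. If in addition $x'-x\in\mathcal C_x$, then $g(x')-g(x)\in\mathcal C_{g(x)}$.

Let $\mathcal S_n\subset\mathcal U$ be a maximal $\varrho$-separated set for the metric $\max_{0\le i\le n}|g^i(x)-g^i(x')|$. We claim that
$$\sum_{x\in\mathcal S_n}j_{nT_0}(x)^{-1}\lesssim\mathrm e^{\nu n}.\tag{21}$$
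By the variational principle [25, Chapter 9], the exponential growth rate of this sum is at most the supremum of $h_m(g)-\int\ln j_{T_0}\,dm$ over ergodic invariant measures $m$, where $h_m$ is the entropy. These measures are supported on $\Lambda$.

For the point mass at the origin, the difference is negative. For any other $m$, the Lyapunov exponent along $E^s$ is negative, and the exponent along $V$ is zero by recurrence. The remaining exponent equals $\int\ln j_{T_0}\,dm>0$. Ruelle's inequality [20] bounds the entropy by the sum of the positive exponents, so the difference is at most zero. This proves (21).

Cover $\mathcal D$ by finitely many small cubes. Slice each cube by parallel planes whose direction lies in the cones at all points of the cube. Fix a slice and a point $x\in\mathcal S_n$. Let $Y$ be the part of $Y_n$ in this slice that is within $\varrho$ of $x$ in the above metric.

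By the choice of $\varrho$, the difference of any two points of $g^n(Y)\subset B$ satisfies (18). Thus $g^n(Y)$ is a Lipschitz graph over a subset of the $(u^u,u^s)$ plane. If two of its points have the same coordinate $u^s$, then (B3) applies to their difference. Both orbits remain in $B$ for a time $\sigma$, so their coordinates $u^u$ differ by $\lesssim\mathrm e^{-(\lambda_u-\nu)\sigma}$. By Fubini's theorem, the area of $g^n(Y)$ is $\lesssim\mathrm e^{-(\lambda_u-\nu)\sigma}$.

On $Y$, the map $g^n$ expands area by a factor $\gtrsim\mathrm e^{-\nu n}j_{nT_0}(x)$. Therefore
$$\operatorname{area}(Y)\lesssim\mathrm e^{\nu n}j_{nT_0}(x)^{-1}\mathrm e^{-(\lambda_u-\nu)\sigma}.$$
Summing over $x$ with (21) and integrating over the slices gives (20). ∎

*Proof (of Theorem 2)* Take $\nu$ so small that $q(\lambda_s+2\nu)<\lambda_u-\nu$. Lemmata 4 and 5 give $K_T\lesssim T^{1+3q/2}\mathrm e^{2\nu T}$. The number $\nu$ can be arbitrarily small, and $r_1$ does not depend on it. ∎

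### 4.3 The Lorenz equations

Consider the classical Lorenz equations
$$\dot u=10(v-u),\qquad\dot v=28u-v-uw,\qquad\dot w=uv-\tfrac83w,$$
cut off smoothly outside a large ball. We use the following published results.

(L1) The equations have a singular hyperbolic attractor $\Lambda$ whose only equilibrium is the origin. The attractor carries a unique physical measure $\mu$ [22,15,3].

(L2) Correlations with respect to $\mu$ decay exponentially [2,3]. For bounded Lipschitz $\psi,\psi'$, the covariance of $\psi\circ\varphi_t$ and $\psi'$ is at most $C\mathrm e^{-ct}\|\psi\|_{\rm Lip}\|\psi'\|_{\rm Lip}$ in absolute value.

(L3) The strong stable foliation is $C^{1+c}$, and $\mu$ is the suspension of the lift of the invariant density $h$ of the one-dimensional Lorenz map [22,3,4]. This density is bounded and has generalized bounded variation [14,1], that is,
$$\int\operatorname{ess\,osc}\big(h;[\xi-r,\xi+r]\big)\,d\xi\le Cr^c .$$

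We use (L3) in its local form. A flow box over the cross-section has $C^{1+c}$ coordinates $(\xi_1,\xi_2,\xi_3)$. The $\xi_3$-lines are strong stable curves whose ends stay away from $\Lambda$, and the marginal density of $\mu$ in $(\xi_1,\xi_2)$ is $h(\xi_1)$, after normalizing $h$. Only part (b) below needs (L2) and (L3).

**Corollary 3** *Let $f$ be the time-one map of the Lorenz equations. Let Assumptions 1–4 hold with $2\alpha>\gamma$, let $\nu>0$, and let $\epsilon<\mathrm e^{-1}$.*

*(a) If $\mathcal D$ satisfies (17), then for all $T$ and $\ell$,*
$$\mathbb E[\Delta_\ell(Z)^2]\lesssim\mathrm e^{\nu T}s^{-2\alpha\ell},\qquad|\mathbb E[Q(Z)-Q_\ell(Z)]|\lesssim\mathrm e^{\nu T}s^{-\alpha\ell}.$$
*The mean $\mathbb E[Q(Z)]$ can be estimated with MSE $\lesssim\epsilon$ at costs $\lesssim\mathrm e^{\nu T}\epsilon^{-1}\ln(\epsilon)^2$.*

*(b) There is a ball $\mathcal D$ such that, for every input density as in Assumption 3 and every bounded Lipschitz $\psi$, the mean $\int\psi\,d\mu$ can be estimated with MSE $\lesssim\epsilon$ at costs $\lesssim\epsilon^{-1-\nu}$.*

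*Proof* At the origin, $\lambda_s=8/3$ and $\lambda_u=(\sqrt{1201}-11)/2>23/2>4\lambda_s$. Theorem 2 therefore applies with $q=4$, and Theorem 1 gives (a).

For (b), we verify Assumption 5. By (L3), the essential oscillation of $h$ tends to zero at almost every point. Hence $h$ is bounded below by a positive constant on some open interval. The part of the flow box over this interval has positive measure, so it contains a nonzero point of $\Lambda$. Let $\mathcal D$ be a small ball about this point that lies in this part of the box and satisfies (17).

The marginal density $\bar\pi$ of $Z$ in $(\xi_1,\xi_2)$ is Hölder continuous. Set $\psi'=\bar\pi/h$ over the support of $\bar\pi$ in the box, and $\psi'=0$ elsewhere. The probability measure $\psi'\mu$ has the same marginal as $Z$. Coupling the two measures along strong stable curves gives
$$\Big|\mathbb E[\psi(\varphi_TZ)]-\int(\psi\circ\varphi_T)\,\psi'\,d\mu\Big|\lesssim\mathrm e^{-cT}.$$

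Mollify $\psi'$ in $(\xi_1,\xi_2)$ at scale $r$, and cut it off in $\xi_3$ away from $\Lambda$. The resulting function has Lipschitz norm $\lesssim1/r$. By (L3), it differs from $\psi'$ by $\lesssim r^{c'}$ in $L^1(\mu)$ for some $c'>0$. Now (L2) yields
$$\Big|\int(\psi\circ\varphi_T)\,\psi'\,d\mu-\int\psi\,d\mu\Big|\lesssim r^{c'}+r^{-1}\mathrm e^{-cT}.$$
The choice $r=\mathrm e^{-cT/2}$ proves Assumption 5, and Corollary 1 gives (b). ∎

Corollary 3 covers every explicit Runge–Kutta method of order $p\ge1$ with step sizes proportional to $2^{-\ell}$, including Euler's method. Differentiating such a method gives the same method for the variational equations, so the assumptions hold with $s=2$, $\alpha=p$, and $\gamma=1$.

The proof of (b) does not locate the ball, but any input that satisfies (17) and Assumption 5 can be used instead. For this small analytic system, one could also avoid a hierarchy by raising the order of the integrator. The point of the example is that an arbitrary hierarchy satisfying Assumptions 1–2 keeps its full rates on an attractor that is not uniformly hyperbolic.

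## 5 Conclusions

The loss of correlation in a chaotic system need not prevent multifidelity estimation. We paired trajectories with different initial states and weighted the pairs so that the level corrections keep their means. Their variance is controlled by a moment of the shadowing condition number of the exact system. A subexponential fourth moment, exponential relaxation, and $2\alpha>\gamma$ give equilibrium means at costs $\epsilon^{-1-o(1)}$. We verified the moment condition under a uniform dichotomy and for inputs near the Lorenz attractor and away from its equilibrium.

The analysis requires first and second derivatives of the models and assumes exact real arithmetic, and we have not tested the estimator numerically. Theorem 1 allows infinite-dimensional dissipative systems, but bounding $K_T$ for a turbulent partial differential equation remains open.

## References

1. V. Araújo, S. Galatolo, and M. J. Pacifico. Decay of correlations for maps with uniformly contracting fibers and logarithm law for singular hyperbolic attractors. *Mathematische Zeitschrift*, 276:1001–1048, 2014.
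2. V. Araújo and I. Melbourne. Exponential decay of correlations for nonuniformly hyperbolic flows with a $C^{1+\alpha}$ stable foliation, including the classical Lorenz attractor. *Annales Henri Poincaré*, 17:2975–3004, 2016.
3. V. Araújo and I. Melbourne. Existence and smoothness of the stable foliation for sectional hyperbolic attractors. *Bulletin of the London Mathematical Society*, 49:351–367, 2017.
4. V. Araújo, I. Melbourne, and P. Varandas. Rapid mixing for the Lorenz attractor and statistical limit laws for their time-1 maps. *Communications in Mathematical Physics*, 340:901–938, 2015.
5. W. Bahsoun and S. Galatolo. Linear response due to singularities. *Nonlinearity*, 37, 2024.
6. R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Inventiones Mathematicae*, 29:181–202, 1975.
7. N. Chandramoorthy and Q. Wang. On the probability of finding nonphysical solutions through shadowing. *Journal of Computational Physics*, 440:110389, 2021.
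8. N. Chandramoorthy and Q. Wang. Efficient computation of linear response of chaotic attractors with one-dimensional unstable manifolds. *SIAM Journal on Applied Dynamical Systems*, 21:735–781, 2022.
9. S.-N. Chow and K. J. Palmer. On the numerical computation of orbits of dynamical systems: the higher dimensional case. *Journal of Complexity*, 8:398–423, 1992.
10. K. A. Cliffe, M. B. Giles, R. Scheichl, and A. L. Teckentrup. Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients. *Computing and Visualization in Science*, 14:3–15, 2011.
11. W. Fang and M. B. Giles. Multilevel Monte Carlo method for ergodic SDEs without contractivity. *Journal of Mathematical Analysis and Applications*, 476:149–176, 2019.
12. C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rendiconti del Seminario Matematico della Università di Padova*, 39:1–34, 1967.
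13. M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.
14. G. Keller. Generalized bounded variation and applications to piecewise monotonic transformations. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 69:461–478, 1985.
15. C. A. Morales, M. J. Pacifico, and E. R. Pujals. Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers. *Annals of Mathematics*, 160:375–432, 2004.
16. A. Ni. Fast differentiation of hyperbolic chaos. arXiv:2009.00595.
17. T. A. Oliver, C. S. Simmons, and R. D. Moser. Extensions to multifidelity Monte Carlo methods for simulations of chaotic systems. arXiv:2106.13844, 2021.
18. B. Peherstorfer, M. Gunzburger, and K. Willcox. Convergence analysis of multifidelity Monte Carlo estimation. *Numerische Mathematik*, 139:683–707, 2018.
19. B. Peherstorfer, K. Willcox, and M. Gunzburger. Optimal model management for multifidelity Monte Carlo estimation. *SIAM Journal on Scientific Computing*, 38:A3163–A3194, 2016.
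20. D. Ruelle. An inequality for the entropy of differentiable maps. *Boletim da Sociedade Brasileira de Matemática*, 9:83–87, 1978.
21. D. Ruelle. Differentiation of SRB states. *Communications in Mathematical Physics*, 187:227–241, 1997.
22. W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Foundations of Computational Mathematics*, 2:53–117, 2002.
23. E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH '95*, pages 419–428, 1995.
24. M. Viana. *Stochastic Dynamics of Deterministic Systems*. IMPA, 1997.
25. P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.
26. Q. Wang, R. Hu, and P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *Journal of Computational Physics*, 267:210–224, 2014.
27. E. Zappa, M. Holmes-Cerfon, and J. Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. *Communications on Pure and Applied Mathematics*, 71:2609–2647, 2018.
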